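\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\QED}{\hfill$\square$\medskip}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Cond}{Condition}[section]

\title{\Large\bf Stationary Tails and Polynomial Ergodicity for the
Multidimensional $GI/G/1$-type Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under standard assumptions, polynomial ergodicity of a $GI/G/1$-type Markov
chain with finitely many phases can be read from its stationary moments. We
show that this fails in high dimension. We consider random walks on $\Z_+^d$
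with steps in $\{-1,0,1\}^d$, whose transition probabilities depend only on
which coordinates are zero, and whose neighbouring states communicate
uniformly. For every $\alpha<1$ we construct such a walk, in a dimension
depending on $\alpha$, whose stationary distribution integrates
$\exp(|y|^\alpha)$, but which converges more slowly than any power of time
and has no return-time moment of order greater than one. For $\alpha=1$ no
such walk exists.
\end{abstract}

\section{Introduction}

The long-run behaviour of a stable Markov chain is described by the tail of
its stationary distribution and by the speed at which that distribution is
approached. For chains of random-walk type, Jarner and Tweedie~\cite{JT}
proved that fast convergence forces a thin tail. A converse would be useful,
since the tail is often the better known of the two. None holds for general
chains, which can be slowed down far from the origin. It is natural to expect
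one when the transition law is homogeneous in space.

Mao, Tai, Zhao and Zou~\cite{MTZZ} pursued this idea for the $GI/G/1$-type
chain with finitely many phases. They related geometric ergodicity to a light
stationary tail and, using a result of H{\o}jgaard and M{\o}ller~\cite{HM},
polynomial ergodicity to stationary moments. They proposed such equivalences
as a way of transferring results between the two subjects. Queueing networks
lead to chains with several levels, that is, to the homogeneous random walks
in an orthant treated by Fayolle, Malyshev and Menshikov~\cite{FMM}. We ask
whether stationary moments still imply polynomial ergodicity for these chains.

Existing results point towards a positive answer. For walks in the quadrant
with zero interior drift, passage times and stationary tails both obey power
laws; see \cite{AIM,AI} and, for passage times under weaker homogeneity,
\cite{CMW}. In higher dimensions, Dai and Meyn~\cite{DM} derived both
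stationary moments and polynomial convergence from stability of a fluid model.
Gamarnik and Meyn~\cite{GM} showed that a network need not have an exponential
tail, but their example has a stable fluid limit, and its policy depends on
the actual queue lengths. Gamarnik~\cite{G} obtained pathological homogeneous
walks by embedding counter machines. That method needs error-free transitions,
so it is not available under the usual assumption that neighbouring states
communicate (see Dupuis and Ellis~\cite{DE}). Under this assumption we know of
no earlier example that has all stationary moments and lacks even one moment
of the return time.

Our main contribution is a negative answer. For every integer $k>40$ we
construct a homogeneous walk on $\Z_+^{16k+4}$, with uniformly communicating
neighbours, such that
\[
 \pi(|y|\ge r)\le Ce^{-cr^{1-2/k}},\qquad
 \|P^n(y,\cdot)-\pi\|\ge \exp\bigl\{-C(\log n)^{1-1/(k-1)^2}\bigr\}
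\]
for every $y$ and all large $n$ (Theorems~\ref{thm:pi} and~\ref{thm:slow}).
It follows that, for $0<\alpha\le1$, a finite stationary mean of
$\exp(c|y|^\alpha)$ guarantees some degree of polynomial ergodicity in all
dimensions if and only if $\alpha=1$ (Theorem~\ref{thm:iff}).

The cause is metastability. Although the transition rules contain no length
scale, the stationary distribution has deep wells at a geometric sequence of
radii. The walk can sense its radius $S$ because over a time $S$ the noise has
size $\sqrt S$, and a spiral converts the ratio of these two sizes into a
periodic function of $\log S$. A recursive feedback amplifies this effect to
nearly linear size. Control by the set of empty coordinates is taken
from~\cite{G}. Representing an integer by two annihilating populations is the
dual-rail encoding of chemical computation~\cite{CDS}, and expanding spirals
are familiar from~\cite{RS,FMM}. The final step uses super- and
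submartingales, as in \cite{AI,BMR}.

Section~2 defines the chains and gives a bound valid for all of them.
Section~3 develops a way of programming queues in the presence of noise, and
Section~4 contains the amplification. The main results are proved in
Section~5.

\section{The multidimensional $GI/G/1$-type Markov chain}

Let $(Y_n)$ be a Markov chain on $\Z_+^d$ with transition matrix $P$. Write
$|y|$ for the $\ell^1$ norm and $\|\cdot\|$ for the total variation norm.

\begin{Cond}\label{c:hom}
$P(y,y+e)$ vanishes unless $e\in\{-1,0,1\}^d$, and depends on $y$ only through
the set $\{i:y_i=0\}$.
\end{Cond}

\begin{Cond}\label{c:irr}
There are $m\ge1$ and $p_0>0$ such that $P^m(y,y')\ge p_0$ whenever
$|y-y'|\le1$.
\end{Cond}

Such a chain is irreducible and aperiodic, and has finitely many parameters.
If any one coordinate is taken as the level and the others as the phase, then
\[
 P=\begin{pmatrix}B_0&B_1&&\\ A_{-1}&A_0&A_1&\\ &A_{-1}&A_0&\ddots\\
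 &&\ddots&\ddots\end{pmatrix},
\]
and the phase process $A_{-1}+A_0+A_1$ is stochastic and irreducible. Thus the
chain is of $GI/G/1$ type, and even a quasi-birth-and-death process, in every
direction.

Let $\tau_0=\inf\{n\ge1:Y_n=0\}$. As in~\cite{MTZZ}, the chain is
\emph{polynomially ergodic of degree} $l$ if $\e_0\tau_0^l<\infty$. We allow
all real $l>1$. If the chain has a stationary distribution $\pi$, Kac's
formula gives $\p_\pi(\tau_0>n)=\pi(0)\sum_{j\ge n}\p_0(\tau_0>j)$. Hence
\begin{equation}\label{kac}
 \e_0\tau_0^l<\infty\ \text{for some }l>1\iff
 \p_\pi(\tau_0>n)=O(n^{-s})\ \text{for some }s>0 .
\end{equation}

\begin{Lem}\label{lem:univ}
For a positive recurrent chain satisfying Condition~\ref{c:irr}, there is
$c>0$ such that $\p_\pi(\tau_0>n)\le2\pi(|y|>c\log n)+e^{-\sqrt n}$ for all
large $n$.
\end{Lem}

\Proof Put $r=\lceil c\log n\rceil$ and $N=\lfloor n/(mr)\rfloor$, and inspect
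the chain at the times $jmr$, $0\le j<N$. By Markov's inequality, the
probability that at least half of the inspections find $|Y|>r$ is at most
$2\pi(|y|>r)$. After each inspection that finds $|Y|\le r$, the chain is at
$0$ exactly $mr$ steps later with conditional probability at least $p_0^r$.
Finally, $(1-p_0^r)^{N/2}\le e^{-\sqrt n}$ if $c$ is small and $n$ is large.
\QED

Below, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on
the chain. The symbol $\Ot(\cdot)$ also hides a fixed power of the logarithm
of the main parameter, which is $S$ or $t$. In statements holding with
probability $1-e^{-h}$ we freely replace $h$ by a constant multiple. This
absorbs finite unions of exceptional events.

\section{Programmed queueing systems}

We work in continuous time and uniformize in Section~5.

\subsection{Registers and rules}

A \emph{register} is a pair of queues $(y_i^+,y_i^-)$. Each queue has Poisson
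arrivals at rate $\eps$. When both are nonempty, a pair of customers, one from
each, leaves at rate $1$. The \emph{value} of the register is
$x_i=y_i^+-y_i^-$ and its \emph{backlog} is $g_i=\min(y_i^+,y_i^-)$.

A \emph{rule} $R$ consists of a set $J$ of registers that it \emph{reads}, a
condition on the signs of their values, a step in $\{-1,0,1\}^J$, and a
\emph{speed} $c_R\ge0$. It is \emph{enabled} when its condition holds. If it
is enabled and $g_j=0$ for all $j\in J$, it fires at rate
$c_R(1-\eps)^{-|J|}$. A firing adds the step to the values and leaves these
backlogs at zero. When $g_j=0$, the sign of $x_j$ and the queue to be changed
are determined by which queues are empty. So all transition rates depend only
on the set of empty queues.

While $x_i\ne0$, the backlog $g_i$ is an $M/M/1$ queue with rates $\eps$ and
$1$. We also allow a system to have \emph{gates}. These are further
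independent queues of this kind, treated as the backlogs of registers that
never vanish and are read by every rule. Gates serve only to describe one
system running inside another.

A state or time is \emph{clean} if all backlogs, including gates, are zero.
The \emph{size} of a state is $D=\max_i|x_i|$. Let $Z_i(t)$ be the number of
arrivals to $y_i^+$ up to time $t$ minus the number to $y_i^-$. Call an
arrival \emph{inward} if it joins the shorter queue ($y_i^-$ in a tie) and
\emph{outward} otherwise. Let $\widetilde Z_i(t)$ count outward minus inward
arrivals. This relabelling is predictable, so the inward and outward arrivals
again form independent Poisson processes of rate $\eps$. An arrival changes
$|x_i|$ by the increment of $\widetilde Z_i$, except that an inward arrival at
$x_i=0$ increases $|x_i|$.

Fix $\eta=10^{-3}$. We always take $\eps$ small enough for the next lemma.
This depends only on the numbers of registers, gates and rules, and on a bound
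for the speeds.

\begin{Lem}\label{lem:omega}
Start from a clean state, and let $T\ge3$ and $\log T\le h\le T$. There is an
event $\Omega(T,h)$ of probability at least $1-e^{-h}$ on which the following
hold for every interval $I\subset[0,T]$. Here $n_R$ is the number of firings
of $R$ in $I$, and $t_R$ is the time in $I$ during which $R$ is enabled.
\begin{itemize}
\item[(i)] The increments of all $Z_i$ and $\widetilde Z_i$ over $I$ are
$O(\sqrt{h|I|}+h)$.
\item[(ii)] If $|I|\ge Ch$, then $I$ contains a clean time.
\item[(iii)] The number of arrivals in $I$ plus $\sum_R|n_R-c_Rt_R|$ is at
most $\eta|I|+Ch$.
\item[(iv)] If no register read by $R$ vanishes in $I$, then
$n_R=c_Rt_R+O(\sqrt{h|I|}+h)$.
\end{itemize}
\end{Lem}

\Proof Let $\hat g_i$ be the initially empty $M/M/1$ queue driven by the
inward arrivals and the departure clock of register $i$. These queues are
independent and $g_i\le\hat g_i$. Once equal, $g_i$ and $\hat g_i$ remain so
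while $x_i\neq0$. The sum of the $\hat g_i$ has drift at most $-1/2$ when
positive. Its returns to zero therefore cut time into i.i.d.\ cycles with an
exponential moment. By Bernstein's inequality for these cycles,
\begin{equation}\label{occ}
 |\{s\in I:\hat g_j(s)=0\text{ for all }j\in J\}|
 =(1-\eps)^{|J|}|I|+O(\sqrt{h|I|}+h).
\end{equation}
By Bernstein's inequality for martingales, each count of arrivals or firings
differs from its compensator by $O(\sqrt{h|I|}+h)$. For a fixed $I$ these
bounds fail with probability at most $e^{-C'h}$, where $C'$ can be made as
large as we wish. A union bound covers all intervals with integer endpoints,
and rounding covers the others.

This proves (i), and (\ref{occ}) with $J$ the set of all registers and gates
proves (ii). It also shows that the compensator of $n_R$ differs from
$c_Rt_R$ by at most $C_1\eps|I|+O(\sqrt{h|I|}+h)$, with $C_1$ independent of
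$\eps$. This gives (iii). In the situation of (iv), the condition of $R$ does
not change during $I$. Moreover $g_j=\hat g_j$ for $j\in J$ from the first
time in $I$ at which all $\hat g_i$ vanish, which comes within time $Ch$. Now
apply (\ref{occ}). \QED

The \emph{net speed} of a register is the sum, over the enabled rules, of the
speed times the step in that register. To \emph{hold} a register means to move
it towards zero at speed $20$ and to apply no other rule to it. On
$\Omega(T,h)$, property (iii) has two consequences.
\begin{itemize}
\item[(P1)] While a register has net speed at least $1/2$, it increases by at
least $|I|/4-O(h)$ over each interval $I$. So it crosses a band of width
$O(h)$ around zero in time $O(h)$, and it does not return to zero after
exceeding a large multiple of $h$. The same holds with signs reversed.
\item[(P2)] The absolute value of a held register decreases by at least
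$19|I|-O(h)$ over each interval $I$ until it vanishes, and then remains $O(h)$.
\end{itemize}

\subsection{Modules}

For two registers $(u,v)$, define four quadrants and associated steps:
\[
\begin{array}{ll}
Q_1=\{u>0,\ v\ge0\}:\ (-1,1),\qquad& Q_2=\{u\le0,\ v>0\}:\ (-1,-1),\\
Q_3=\{u<0,\ v\le0\}:\ (1,-1),& Q_4=\{u\ge0,\ v<0\}:\ (1,1).
\end{array}
\]
The \emph{rotation rules} make these steps at speed $1$. They preserve the
\emph{radius} $S=|u|+|v|$.

\begin{Def}
A \emph{module} consists of a \emph{clock} $(u,v)$ and some \emph{lower}
registers, with rules of three kinds.
\begin{itemize}
\item[(M1)] The clock follows the rotation rules, which read only $u$, $v$ and
the gates.
\item[(M2)] When the clock is in $Q_3\cup Q_4\cup\{0\}$, all lower registers
are held.
\item[(M3)] All other rules require the clock to be in $Q_1\cup Q_2$. They do
not change $v$. They change $u$ only in $Q_2$, lowering it at total speed at
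most $2$ and raising it at total speed at most $\eta$. They move each lower
register away from zero at total speed at most $3$.
\end{itemize}
\end{Def}

A state is \emph{ready} if it is clean, the clock is in $Q_3$, and
$|x|\le9S$ for every lower register $x$. A \emph{turn}, started at a clean
state of radius $S$, lasts until the first clean time at which either the
clock is in $Q_3$ after having visited $Q_1$, or time $20S$ has elapsed.

\begin{Lem}\label{lem:turn}
The following hold on $\Omega(T,h)$.
\begin{itemize}
\item[(a)] For every lower register $x$ and $t_0\le t\le T$,
\[
 |x(t)|\le\bigl(|x(t_0)|-(t-t_0)/2\bigr)^++8S(t)+O(h).
\]
\item[(b)] Consider a turn that starts with radius $S\ge Ch$ no later than
time $T-20S$. It ends in $Q_3$ with $v=O(h)$, and the radius stays in
$[S/2,10S]$. Up to $O(h)$, the change of radius during any part of the turn is
the increment of $\widetilde Z_u+\widetilde Z_v$ plus the net amount by which
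the rules (M3) lower $u$.
\item[(c)] Suppose also that this turn starts in a ready state with $v=v_0$,
and put $\Delta=\sqrt{hS}$. Then it lasts $4S-|v_0|+O(\Delta)$ and ends in a
ready state. For a large constant $A$, let $s_1$ be its first clean time with
$u>0$ and $v\ge Ah$, let $s_2$ be the next clean time with $u\le-Ah$, and let
$s_3$ be its end. For $j=1,2$ we have $s_{j+1}-s_j=S+O(\Delta)$, and the clock
is in the interior of $Q_j$ from $s_j$ until $s_{j+1}-O(h)$. Before $s_1$ it
spends time $O(h)$ in $Q_1\cup Q_2$. At $s_1$ all lower registers are $O(h)$.
\end{itemize}
\end{Lem}

\Proof (a) Let $s$ be the last time in $[t_0,t]$ at which $x$ vanishes, or
$t_0$ if there is none. During $[s,t]$, let the clock spend time $a$ in
$Q_1\cup Q_2$ and time $r$ elsewhere. With $E=2\eta(t-s)+Ch$, property (iii)
gives
\[
 |x(t)|-|x(s)|\le3a-20r+E,\qquad u(t)-u(s)\le r-a+E,\qquad S(s)\le S(t)+E.
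\]
The last two inequalities give $a-r\le2S(t)+2E$. Since
$3a-20r\le4(a-r)-(t-s)$, we obtain $|x(t)|-|x(s)|\le8S(t)-(t-s)+9E$, which
proves (a).

(b) The net speed of $v$ is $1$ when $u>0$ and $-1$ when $u<0$. That of $u$ is
$1$ when $v<0$ and at most $\eta-1$ when $v>0$. By (P1), the clock visits the
quadrants in cyclic order and crosses each half-axis in time $O(h)$. The
formula for the radius can fail only through transitions made when $uv=0$, and
there are $O(h)$ of these. So the radius changes by $O(\sqrt{hS})$ in $Q_1$,
$Q_3$ and $Q_4$. Between crossings, the shrinking coordinate is changed only
by arrivals and by one rotation rule. By (i) and (iv), the time it needs to
vanish is its initial absolute value, up to $O(\sqrt{hS})$. By (iii), a
passage through $Q_2$ therefore multiplies the radius by a factor in
$[0.9,3.1]$. A turn meets at most two such passages, so it is completed before
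the limit $20S$. By (ii), it ends with $v=O(h)$.

(c) The statements about times follow from the proof of (b). The lower
registers are at most $9S+O(h)$ when the initial crossing is over, and are
then held for time at least $S-O(\Delta)$. By (P2) they are $O(h)$ at $s_1$.
Part (a) with $t_0=s_1$ shows that the final state is ready. \QED

A \emph{recovery} starts at a clean state of size $D\ge1$. It waits until the
first clean time after $2D$. If the size then exceeds $D/2$, it continues for
one turn.

\begin{Lem}\label{lem:rec}
\begin{itemize}
\item[(a)] Let $D$ be large and $\log D\le h\le cD$. With probability at least
$1-e^{-h}$, a recovery either ends without a turn, before time $3D$ and with
size at most $D/2$, or includes a turn and ends, within time $O(D)$, in a
ready state with $S\asymp D$ and $v=O(h)$.
\item[(b)] For a turn or recovery from size $D$ and any $h\ge1$, the duration
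plus the number of transitions exceeds $C(D+h)$ with probability at most
$e^{-h}$.
\end{itemize}
\end{Lem}

\Proof (a) Work on $\Omega(200D,h)$. When the wait ends, $S\le9D$ by (iii),
and all lower registers are at most $8S+O(h)$ by Lemma~\ref{lem:turn}(a). If
the size exceeds $D/2$, then $S\ge D/20$, and Lemma~\ref{lem:turn}(a),(b)
apply to the turn. For (b), use the time limit of a turn together with (ii)
and (iii) on $\Omega(C'h',h')$, where $h'$ is a large multiple of $D+h$. \QED

\section{Generating powers of time}

A \emph{generator} is a module in which no rule of kind (M3) raises $u$. The
firings of the rules (M3) that lower $u$ are its \emph{pulses}, and $N(t)$
counts them up to time $t$. For a generator,
\begin{equation}\label{Lambda}
 \Lambda(t)=S(t)-S(0)-\widetilde Z_u(t)-\widetilde Z_v(t)
\end{equation}
equals $N(t)$ plus twice the number of inward arrivals at a vanishing clock
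coordinate. In particular, $\Lambda$ is nondecreasing.

A function is of \emph{type} $\beta$ if it has the form
$t^{1-\beta}\varphi(\log t)$ with $\varphi$ positive, periodic and Lipschitz.
It is \emph{plain} if $\varphi$ is constant and \emph{oscillating} otherwise.

\begin{Def}
A generator has \emph{yield} $\Psi$ of type $\beta$ if, from every ready state
of radius $S\ge3$, the number $n$ of pulses in one turn satisfies
\begin{equation}\label{yield}
 \e e^{\lambda(n-\Psi(S))}\le
 \exp\{L(|\lambda|S^{1-1.1\beta}+\lambda^2S)\},\qquad|\lambda|\le1/L,
\end{equation}
where $L=C(\log S)^C$. It has \emph{profile} $F$ of type $\beta$ if, for
$t\ge3$, $1\le h\le t$ and every clean initial state of size at most $h$, with
probability at least $1-e^{-h}$,
\begin{equation}\label{profile}
 \sup_{s\le t}|N(s)-F(s)|=\Ot\bigl(t^{1-1.1\beta}+\sqrt{ht}\bigr).
\end{equation}
\end{Def}

We use the standard passage from tails to moment generating functions
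(see \cite[Section~2.4]{BLM}). If $S\ge1$ and
$\p(|X|>L(\sqrt{hS}+h))\le e^{-h}$ for all $h\ge1$, then
\begin{equation}\label{subgamma}
 \e|X|\le CL\sqrt S,\qquad
 \e e^{\lambda(X-\e X)}\le e^{CL^2S\lambda^2}\quad\text{for }|\lambda|\le c/L.
\end{equation}
All results of this section hold for any fixed number of gates.

\subsection{The first generator}

Let $\vartheta\in\{0,1\}$. Take four lower registers $z,z',w_1,w_2$ and the
following rules (M3).
\begin{itemize}
\item In $Q_1$, the pair $(z,z')$ makes the step $(1,1)$ at speed $1$, and
$w_2$ is held. No rule acts on $w_1$.
\item In $Q_2$, the pair $(z,z')$ makes the step $(-1,-1)$ at speed $2$. The
pair $(w_1,w_2)$ follows the rotation rules. In its own four quadrants it also
makes the steps $(0,1)$, $(-1,0)$, $(0,-1)$, $(1,0)$, respectively, at
speed~$1$.
\item In $Q_2$, pulses occur at speed $1$ when $z<0<z'$, and at an additional
speed $\vartheta$ when also $w_1w_2>0$.
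\end{itemize}

\begin{Lem}\label{lem:base}
This generator has a yield of type $1/2$, which is plain for $\vartheta=0$ and
oscillating for $\vartheta=1$.
\end{Lem}

\Proof We may take $S$ large. Let $\log(20S)\le h\le cS$, work on
$\Omega(20S,h)$, and use the notation of Lemma~\ref{lem:turn}(c). The
registers $z$ and $z'$ are $O(h)$ at $s_1$ and are then moved together, so
$z'-z=O(\Delta)$. By (iv) and (P1), both cross zero at times
$s_1+3S/2+O(\Delta)$. Hence $n=O(\Delta)$. Together with
Lemma~\ref{lem:rec}(b) for larger $h$, this shows that (\ref{subgamma})
applies to $n$ with $L=\Ot(1)$. It remains to find $\e n$ up to
$\Ot(S^{0.45})$.

Take $h=\log^2S$, and truncate the stopping time $s_1$ at $20S$. Let $\xi$ be
the increment of $Z_{z'}-Z_z$ over $[s_1,s_1+3S/2]$, and $\zeta$ that of
$Z_{w_1}$ over $[s_1,s_1+S]$. These are independent symmetric compound Poisson
variables, with variances $6\eps S$ and $2\eps S$. By (i), shifting an
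endpoint by $O(\Delta)$ changes them by $\Ot(S^{1/4})$. So the window in which
$z<0<z'$ has length $\xi^+/2+\Ot(S^{1/4})$, and
\[
 w_1(s_2)=\zeta+\Ot(S^{1/4}),\qquad w_2(s_2)=\Ot(1),\qquad
 \zeta=\Ot(\sqrt S).
\]
Put $\chi=\log_2(S/(2|\zeta|))$. Discard the event that $|\zeta|<S^{0.4}$ or
that $\chi$ is within $S^{-0.1}$ of an integer. By the Berry--Esseen theorem,
applied to $O(\log S)$ intervals, it has probability $\Ot(S^{-0.1})$.

As in Lemma~\ref{lem:turn}(b), if $(w_1,w_2)$ enters a quadrant with radius
$r$, it leaves after time $r+\Ot(\sqrt r)$ with radius $2r+\Ot(\sqrt r)$. The
relative errors form a geometric series. Thus its $j$th subsequent crossing
occurs at time
\[
 s_2+(2^j-1)|\zeta|\bigl(1+\Ot(S^{-0.15})\bigr).
\]
Throughout the window, therefore, $w_1w_2>0$ if $\lfloor\chi\rfloor$ is even
and $w_1w_2<0$ if it is odd. By (iv),
\[
 n=\tfrac12\xi^+\bigl(1+\vartheta\,{\bf 1}\{\lfloor\chi\rfloor
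 \text{ is even}\}\bigr)+\Ot(S^{1/4}).
\]
The exceptional events contribute $\Ot(S^{0.4})$ to the mean of either side.
Independence and the Berry--Esseen theorem now give
$\e n=\Psi(S)+\Ot(S^{0.4})$, where
\[
 \Psi(S)=\tfrac12\sqrt{3\eps S/\pi}\,\bigl(1+\vartheta p(\log S)\bigr),\qquad
 p(s)=\p\Bigl(\Bigl\lfloor\log_2\frac{e^{s/2}}{\sqrt{8\eps}\,|\mathcal N|}
 \Bigr\rfloor\text{ is even}\Bigr),
\]
and $\mathcal N$ is standard normal. Up to an affine change of variable, $p$
is the convolution of a square wave with the density of $\log_2|\mathcal N|$.
That density has bounded variation, so $p$ is periodic and Lipschitz. Its
first Fourier coefficient is a nonzero multiple of
$\e|\mathcal N|^{i\omega}=2^{i\omega/2}\Gamma((1+i\omega)/2)/\Gamma(1/2)$ for
a real $\omega$. The Gamma function has no zeros, so $p$ is not constant. \QED

\subsection{Amplification}

Every pulse increases the radius. So a generator left to run should follow the
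equation $S'=\Psi(S)/(4S)$. The next lemma proves this, including the initial
period in which the clock is too small to rotate reliably.

\begin{Lem}\label{lem:amp}
Suppose a generator has yield $\Psi$ of type $\beta\in(0,1/2]$. Put
$H(r)=\int_0^r4s/\Psi(s)\,ds$. Then it has profile $F=H^{-1}$, which is of
type $\beta'=\beta/(1+\beta)$ and is plain if and only if $\Psi$ is.
\end{Lem}

\Proof If $p$ is a period for $\Psi$, then $H(e^pr)=e^{p(1+\beta)}H(r)$. Also
$H'$ is continuous and $H'(r)\asymp r^\beta$. This gives the statements about
the form of $F$. To prove (\ref{profile}) we may take $t$ large and
$h\ge2\log t$. Put
\[
 B=L_1\bigl(t^{1-1.1\beta'}+\sqrt{ht}\bigr),
\]
where $L_1$ is a sufficiently large power of $\log t$. We must bound the left
side of (\ref{profile}) by $\Ot(B)$. Work on $\Omega=\Omega(Ct,h)$. Since
$N(t)=O(t)$ there, we may assume $B\le t$.

Let $\sigma_0$ be the first time at which the state is ready with radius at
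least $B$. By Lemma~\ref{lem:turn}(a), the lower registers are always at most
$8S+O(h)$. If the radius reaches $3B$ before time $t$, a turn started at the
next clean time therefore ends in a ready state of radius at least $B$. Hence
the size is $O(B)$ up to time $\sigma_0\wedge t$. By (\ref{Lambda}), so are
$\Lambda$ and $N$.

\emph{Step 1: the initial period.} We show that, outside a further event of
probability $e^{-h}$,
\begin{equation}\label{ignite}
 \sigma_0\wedge t=\Ot(B^{1+\beta}).
\end{equation}
This is trivial unless $B^{1+\beta}\le t$, in which case
$h\le B^2/t\le B^{1-\beta}$.

Divide time into epochs, using a large constant $D_0$. An epoch starting with
size $D\le D_0$ lasts until the first clean time after one time unit. An epoch
starting with $D>D_0$ consists of a recovery, followed by a further turn if
the recovery included one. Let $\tau$ be the length of the epoch, $D'$ the
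final size and $\Lambda'$ the increment of $\Lambda$. Put $b=B^{-\beta}/L_2$,
with $L_2$ a large power of $\log t$, and
\[
 \Xi=b^2\bigl(\tau+8(D'-D)\bigr)-b\Lambda' .
\]
We claim that $\e e^\Xi\le1$ whenever $D=O(B)$.

There are finitely many clean states with $D\le D_0$. From each of them,
arrivals bring $u$ to zero and an inward arrival follows, all within one time
unit, with positive probability. Hence $\e\Lambda'\ge c$ and
$\e e^\Xi\le1-cb+O(b^2)\le1$.

Let $D>D_0$, and apply Lemma~\ref{lem:rec}(a) with $cD$ in place of $h$. In
its first alternative, $\Xi\le-b^2D$. In its second, the further turn starts
in a ready state of radius $\asymp D$. Use the Cauchy--Schwarz inequality,
Lemma~\ref{lem:rec}(b), and (\ref{yield}) with $\lambda=-2b$. For $D_0$ and
$L_2$ large, the conditional mean of $e^\Xi$ is at most
\[
 \exp(Cb^2D-cbD^{1-\beta})\le e^{-b^2D}.
\]
These two alternatives contribute at most $-b^2/4$ to $\e(e^\Xi-1)$. The
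remaining event has probability at most $e^{-cD}$. By
$e^\Xi-1\le\Xi^+e^{\Xi^+}$ and Lemma~\ref{lem:rec}(b), it contributes at most
$Cb^2De^{-cD/3}$. The claim follows for large $D_0$.

Thus $\exp(\sum\Xi)$ is a supermartingale as long as the epochs start with
size $O(B)$. By the maximal inequality, outside an event of probability
$e^{-h}$, every end $s\le\sigma_0\wedge t$ of an epoch satisfies
$b^2(s-8h)\le b\Lambda(s)+h$. So $s=O(B/b+h/b^2)=\Ot(B^{1+\beta})$. On
$\Omega$ the next epoch lasts $O(B)$, which proves (\ref{ignite}). In
particular $N$ and $F$ are both $\Ot(B)$ up to time $\sigma_0\wedge t$.

\emph{Step 2: growth.} Suppose $\sigma_0<t$. Make successive turns from
$\sigma_0$ until time $t$ is passed. Let turn $i$ start at time $\sigma_i$
with radius $S_i$ and contain $n_i$ pulses. By (\ref{Lambda}) the radius stays
above $B/2$, and by (iii) it is $O(t)$. By Lemma~\ref{lem:turn}(c), all these
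turns start and end in ready states, and $\sum S_i=O(t)$. In particular there
are $O(t/B)$ of them. As $ht/B\le\sqrt{ht}$, Lemma~\ref{lem:turn} gives
\begin{equation}\label{turns}
 S_m=S_0+\sum_{i<m}n_i+O(\sqrt{ht}),\qquad
 \sigma_{i+1}-\sigma_i=4S_i+O(B).
\end{equation}
Consider the exponential supermartingales given by (\ref{yield}), stopped if a
turn fails to start in a ready state with radius in $[3,Ct]$. Take
$L=C(\log t)^C$ and $\lambda=\pm\sqrt{h/t}/L$. Outside an event of probability
$2e^{-h}$, for all $m$,
\begin{equation}\label{mart}
 \Bigl|\sum_{i<m}\bigl(n_i-\Psi(S_i)\bigr)\Bigr|
 \le CL\Bigl(\sqrt{ht}+\sum_{i<m}S_i^{1-1.1\beta}\Bigr).
\end{equation}
Put $R_m=S_0+\sum_{i<m}\Psi(S_i)$. We have $R_m\ge B$ and $S_i\ge\sqrt t$, and
$L$ does not depend on $L_1$. So (\ref{turns}) and (\ref{mart}) give
$|S_m-R_m|\le R_m/2$ when $L_1$ is large. Hence
$R_{i+1}-R_i\asymp R_i^{1-\beta}$ and $m=O(R_m^\beta)$. With
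$e_m=B+R_m^{1-0.1\beta}$, the same two estimates now give
\[
 \max_{i\le m}|S_i-R_i|=\Ot(e_m),\qquad N(\sigma_m)=R_m+\Ot(e_m).
\]
The function $\log H'(r)$ is Lipschitz in $\log r$. Thus, for $i<m$ and some
$r\in[R_i,R_{i+1}]$,
\[
 H(R_{i+1})-H(R_i)=4S_i\frac{H'(r)}{H'(S_i)}=4S_i+O(|r-S_i|)
 =\sigma_{i+1}-\sigma_i+\Ot(e_m).
\]
Sum over $i<m$, and use (\ref{ignite}) and $H(R_0)=O(B^{1+\beta})$. This gives
$H(R_m)-\sigma_m=\Ot(R_m^\beta e_m)$. Since
$|H(r)-H(r')|\ge cr^\beta|r-r'|$, we get $R_m=F(\sigma_m)+\Ot(e_m)$.

It follows that $R_m=\Ot(t^{1-\beta'}+B)$. Because
$(1-\beta')(1-0.1\beta)=1-1.1\beta'$, we conclude that $e_m=\Ot(B)$. So
$N(\sigma_m)=F(\sigma_m)+\Ot(B)$. Between the times $\sigma_m$, use
$R_{m+1}-R_m=\Ot(B)$ and the monotonicity of $N$ and $F$. \QED

To \emph{run} a generator under a sign condition on some outer registers means
to add that condition to each of its rules, and to let each rule read those
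outer registers. No other rule acts on the generator while the condition
holds. Its pulses may also change the outer registers. Start at a clean
stopping time at which the condition holds. Until one of these outer registers
vanishes, the generator evolves exactly as in isolation, with their backlogs
as additional gates. By the strong Markov property, (\ref{profile}) applies to
its pulses up to that time.

\begin{Lem}\label{lem:tower}
For every integer $k\ge3$ there are two generators with $2k$ registers, one
with a plain and one with an oscillating profile of type $1/k$.
\end{Lem}

\Proof For $k=3$, combine Lemmas~\ref{lem:base} and~\ref{lem:amp}. Given a
generator with profile $F$ of type $\beta=1/k$, add a new clock $(u,v)$. Hold
the old registers when the new clock is outside $Q_2$. Run the old generator
when the new clock is in $Q_2$, and let each pulse also lower the new $u$.
This is again a generator.

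Consider a turn from a ready state, with $\log(20S)\le h\le cS$. On
$\Omega(20S,h)$, the old registers are $O(h)$ at $s_2$. The old generator is
then run without interruption for time $S+O(\Delta)$, and otherwise only for
time $O(h)$. By (\ref{profile}), with probability at least $1-2e^{-h}$,
\[
 n=F(S)+\Ot\bigl(S^{1-1.1\beta}+\sqrt{hS}\bigr).
\]
Larger $h$ are covered by Lemma~\ref{lem:rec}(b). Apply (\ref{subgamma}) to
the excess of $|n-F(S)|$ over the first error term. Since
$\sqrt S\le S^{1-1.1\beta}$, the new generator has yield $F$. By
Lemma~\ref{lem:amp} it has a profile of type $1/(k+1)$, which is plain exactly
when $F$ is. \QED

\section{Polynomial ergodicity}

We first assemble the chain and find the drift of its radius. We then estimate
its stationary distribution and deduce the main results.

\subsection{The chain and its potential}

Fix an integer $k>40$ and put
\[
 \beta=1/k,\qquad\mu=(1-\beta)^2,\qquad\nu=1-2\beta,\qquad\delta=\beta/20 .
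\]
Then $\mu-\nu=\beta^2<\delta/2$. Take four generators
$\mathcal G_0,\dots,\mathcal G_3$ from Lemma~\ref{lem:tower}, with profiles
$F_0,\dots,F_3$. Let $F_0$ and $F_2$ be plain of type $\beta$, let $F_1$ be
oscillating of type $\beta$, and let $F_3$ be plain of type $1/(k-1)$.

Form a module without gates from a new clock $(u,v)$, two new registers
$z,z'$, and these generators. Its rules (M3) are as follows.
\begin{itemize}
\item In $Q_1$, the pair $(z,z')$ makes the step $(1,1)$ at speed $1$. The
generator $\mathcal G_0$ is run, and each of its pulses adds $1$ to $z'$.
\item In $Q_2$, the pair $(z,z')$ makes the step $(-1,-1)$ at speed $2$. The
generators $\mathcal G_1,\mathcal G_2,\mathcal G_3$ are run while $z<0<z'$.
\item For $i=1,2,3$, each pulse of $\mathcal G_i$ is \emph{marked},
independently, with probability $\theta_i\in(0,\eta/4]$. Formally, each pulse
rule is split in two. A marked pulse lowers $u$ by $1$ if $i=2$, and raises it
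by $1$ if $i=1$ or $3$.
\item All rules of the generators read $u,v,z,z'$. The registers of a
generator that is not being run are held.
\end{itemize}
There are $8k+2$ registers, and so $d=16k+4$ queues. Let $P$ be the
uniformization at twice the maximal total rate. It has the same stationary
measures as the continuous-time chain, and it satisfies
Condition~\ref{c:hom}. It also satisfies Condition~\ref{c:irr} with $m=2$: a
customer is added by an arrival, and removed by an arrival to the partner
queue followed by a paired departure.

Fix $\eps$, which determines the $F_i$ and can be chosen independently of the
$\theta_i$. Define
\[
 G(r)=(\theta_2F_2-\theta_1F_1-\theta_3F_3)\bigl(F_0(r)/2\bigr),\qquad
 U(r)=-\int_0^r\frac{G(s)}{8\eps s}\,ds .
\]
Since $(1-\beta)(1-1/(k-1))=\nu$, we have
$U(r)=r^\mu(\theta_1W_1(\log r)-\theta_2c_2)+2ar^\nu$ with $a,c_2>0$ and $W_1$
positive, periodic and continuously differentiable. The function
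$\mu W_1+W_1'$ is not constant because $F_1$ oscillates, so neither is $W_1$.
Choose $\theta_1,\theta_2$ with $\theta_1\min W_1=\theta_2c_2$. Then
\begin{equation}\label{U}
 U(r)=r^\mu W(\log r)+2ar^\nu,\qquad W\text{ periodic},\qquad
 \min W=0<\max W .
\end{equation}

From now on $S$ is the radius of the outermost clock. Call a state
\emph{regular} if it is ready and $|v|\le S^{1-\beta/2}$. For a turn from a
regular state, write the final radius as
\[
 S'=S+G(S)+M+\mathcal E,\qquad M=\widetilde Z_u(4S)+\widetilde Z_v(4S).
\]
The purpose of $\mathcal G_0$ is to limit the running time of the other
generators. This makes their fluctuations small compared with $M$.

\begin{Lem}\label{lem:inc}
For a turn from a regular state with $S$ large, and for
$1\le h\le S^{1-\beta}$, with probability at least $1-e^{-h}$,
\begin{equation}\label{err}
 |\mathcal E|\le S^{-\delta}\bigl(S^\mu+\sqrt{hS}\bigr).
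\end{equation}
There is an event $\mathcal A$ with $\p(\mathcal A^c)\le\exp(-S^{1-\beta})$ on
which (\ref{err}) holds for $h=S^{1-\beta}$, the turn ends in a regular state,
its duration and number of transitions are $O(S)$, and the radius stays within
$\Ot(S^{1-\beta/2})$ of $S$.
\end{Lem}

\Proof We prove (\ref{err}) with a power of $S$ to spare, so we may assume
$h\ge\log(20S)$. Work on $\Omega(20S,h)$ with the notation of
Lemma~\ref{lem:turn}(c). Note that $\Delta\le S^{1-\beta/2}$, and put
$\ell_0=F_0(S)/2\asymp S^{1-\beta}$.

Apply the profile of $\mathcal G_0$ from the first clean time after $s_1$ at
which $z,z'\ge Ah$. By (P1), this time is $s_1+O(h)$, and no outer register
then vanishes until the end of $Q_1$. So $\mathcal G_0$ emits
$2\ell_0+\Ot(S^{1-1.1\beta}+\Delta)$ pulses. During $Q_2$ the difference
$z'-z$ equals this number up to $O(\Delta)$, and both registers cross zero at
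times $s_2+(1/2+o(1))S$.

Let $\sigma$ be the first clean time after $s_2$ with $z\le-Ah$, and let
$\ell\ge0$ be the time from $\sigma$ until $z'\le0$. By (iv),
\[
 \ell=\ell_0+\Ot(S^{1-1.1\beta}+\Delta).
\]
The other three generators are run during $[\sigma,\sigma+\ell)$, and
otherwise only for time $O(h)$. Their registers are $O(h)$ at $\sigma$. Apply
their profiles with a deterministic $t=\Ot(S^{1-\beta}+\Delta)$ that exceeds
$\ell$, $\ell_0$ and $Ch$. Apply also Hoeffding's maximal inequality to the
marks. The number of marked pulses of $\mathcal G_i$ is then
$\theta_iF_i(\ell)+\Ot(t^{1-1.1\beta}+\sqrt{ht})$. Moreover,
\begin{align*}
 |F_i(\ell)-F_i(\ell_0)|&\le C\ell_0^{-\beta}|\ell-\ell_0|
   =\Ot\bigl(S^{\mu-0.1\beta}+S^{-\beta/2}\Delta\bigr),\\
 t^{1-1.1\beta}&\le t\,\ell_0^{-1.1\beta}
   =\Ot\bigl(S^{\mu-0.1\beta(1-\beta)}+S^{-\beta/2}\Delta\bigr),\\
 h+\sqrt{ht}&=\Ot(S^{-\beta/4}\Delta).
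\end{align*}
The turn lasts $4S+O(S^{1-\beta/2})$. By (i), the increment of
$\widetilde Z_u+\widetilde Z_v$ during the turn is therefore
$M+O(S^{-\beta/4}\Delta)$. Now Lemma~\ref{lem:turn}(b) gives (\ref{err}).

For $h=S^{1-\beta}$, let $\mathcal A$ be the intersection of the events used
above. On it there are $O(t)=\Ot(S^{1-\beta/2})$ marked pulses, and the other
assertions follow from Lemma~\ref{lem:turn}. \QED

Put $U_\pm(r)=U(r)\pm ar^\nu$ and $f_\pm(r)=\int_0^re^{U_\pm(s)}ds$.

\begin{Lem}\label{lem:drift}
For a turn from a regular state with $S$ large,
\[
 \e[f_-(S')-f_-(S);\mathcal A]\le-e^{U_-(S)},\qquad
 \e[f_+(S')-f_+(S);\mathcal A]\ge e^{U_+(S)} .
\]
\end{Lem}

\Proof Let $\mathcal E'=\mathcal E{\bf 1}_{\mathcal A}$ and
$X=G(S)+M+\mathcal E'$, so that $X=S'-S$ on $\mathcal A$. The tail bound
(\ref{err}) holds for $\mathcal E'$ and all $h\ge1$. Hence, for $s\ge0$,
\[
 \log\e e^{s|\mathcal E'|}\le sS^{\mu-\delta}+C(1+s^2S^{1-2\delta}).
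\]
Also $\log\e e^{\lambda M}=16\eps S(\cosh\lambda-1)$. Let $q=S^\delta$ and
$1/p+1/q=1$. H\"older's inequality gives
\begin{align*}
 \e e^{\lambda(M+\mathcal E')}&\le(\e e^{p\lambda M})^{1/p}
   (\e e^{q|\lambda\mathcal E'|})^{1/q},\\
 \e e^{\lambda M/p}&\le(\e e^{\lambda(M+\mathcal E')})^{1/p}
   (\e e^{q|\lambda\mathcal E'|})^{1/q}.
\end{align*}
Since $G(S)=-8\eps SU'(S)$, it follows that for $\lambda=O(S^{\mu-1})$,
\begin{equation}\label{mgf}
 \log\e e^{\lambda X}=8\eps S\lambda\bigl(\lambda-U'(S)\bigr)
 +O(S^{2\mu-1-\delta}).
\end{equation}

Put $\omega=a\nu S^{\nu-1}$. Choose $\lambda_+$ and $\lambda_-$ with
\[
 \pm\bigl(\lambda_\pm-U'(S)\bigr)\in[\omega/4,3\omega/4],\qquad
 |\lambda_\pm|\ge\omega/4 .
\]
For these values, the main term in (\ref{mgf}) has absolute value at least
$cS^{2\nu-1}$. This tends to infinity and dominates the error, because
$2(\mu-\nu)<\delta$. The main term has the sign of $\pm\lambda_\pm$. With
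$\phi_\pm(x)=\int_0^xe^{\lambda_\pm s}ds$, we obtain
\[
 \pm\e\phi_\pm(X)\ge\frac1{2|\lambda_\pm|}\ge2 .
\]
By (\ref{mgf}) at $2\lambda_\pm$ and the Cauchy--Schwarz inequality,
$\mathcal A^c$ contributes $o(1)$ to these expectations.

For $|r-S|=\Ot(S^{1-\beta/2})$ we have
$U'(r)-U'(S)=\Ot(S^{\mu-1-\beta/2})=o(\omega)$. In this range, therefore,
$U_-'\le\lambda_-$ and $U_+'\ge\lambda_+$. So on $\mathcal A$, for either sign
of $X$,
\[
 f_-(S')-f_-(S)\le e^{U_-(S)}\phi_-(X),\qquad
 f_+(S')-f_+(S)\ge e^{U_+(S)}\phi_+(X).
\]
Taking expectations completes the proof. \QED

\subsection{The stationary tail and the rate of convergence}

\begin{Thm}\label{thm:pi}
For each integer $k>40$, the chain $P$ on $\Z_+^{16k+4}$ constructed above
satisfies Conditions~\ref{c:hom} and~\ref{c:irr} and is positive recurrent.
With $\mu=(1-1/k)^2$, $\nu=1-2/k$, $W$ as in (\ref{U}) and $S=S(y)$ the
radius, there are $c,C>0$ such that
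\begin{gather}
 \sum_y\pi(y)\exp\bigl\{S^\mu W(\log S)+c|y|^\nu\bigr\}<\infty,\label{upper}\\
 \pi(S\ge r)\ge e^{-Cr^\nu},\qquad r\ge1.\label{lower}
\end{gather}
Here $S^\mu W(\log S)$ is read as $0$ when $S=0$. In particular,
$-\log\pi(|y|\ge r)\asymp r^\nu$ as $r\to\infty$.
\end{Thm}

\Proof Define an embedded chain on the clean states, using a large constant
$D_1$. From a state of size $D\le D_1$, one step runs until the first clean
time after one time unit. From a larger state, one step is a turn if the state
is regular, and a recovery otherwise. Let $\widehat P$ be the transition
matrix and $\tau$ the duration of a step.

\emph{Positive recurrence.} Fix $\kappa\in(\mu,1-\beta)$. Put $V=f_-(S)$ and
$\psi=e^{U_-(S)}$ on regular states, and $V=\psi=\exp(D^\kappa)$ on the other
clean states. Then $\psi\ge\exp(cD^\nu)$. By Lemma~\ref{lem:rec}(b) and the
Cauchy--Schwarz inequality, an event of probability at most
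$\exp(-cD^{1-\beta})$ contributes $o(1)$ to $\widehat PV$ as $D\to\infty$.

At a large regular state, Lemma~\ref{lem:drift} thus gives
$\widehat PV\le V-\psi+o(1)$. At any other large state, apply
Lemma~\ref{lem:rec}(a) with $h=D^{1-\beta}$. Outside such a negligible event,
the recovery ends with size at most $D/2$ or in a regular state of radius
$O(D)$. So
\[
 \widehat PV\le e^{(D/2)^\kappa}+e^{CD^\mu}+o(1)\le V/2 .
\]
For $D_1$ large we conclude that
\[
 \widehat PV\le V-\psi/2+C\,{\bf 1}\{D\le D_1\}.
\]
The finite set $\{D\le D_1\}$ is therefore reached from every clean state.
From this set every clean state can be reached in one step, so $\widehat P$ is
irreducible. By Foster's criterion and the comparison theorem
\cite[Chapters~11 and~14]{MT}, it has a stationary distribution $\hat\pi$,
and $\hat\pi(\psi)<\infty$. In particular $\e_{\hat\pi}\tau<\infty$. By
Dynkin's formula the occupation measure of one step is invariant, so
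\begin{equation}\label{cycle}
 \pi(\cdot)=\frac1{\e_{\hat\pi}\tau}\,
 \e_{\hat\pi}\int_0^\tau{\bf 1}\{Y_t\in\cdot\}\,dt .
\end{equation}

\emph{Upper bound.} Let $\Phi(y)$ be the exponential in (\ref{upper}). During
a turn from a large regular state, on $\mathcal A$, we have $|Y_t|=O(S)$, and
$S^\mu W(\log S)$ changes by $\Ot(S^{\mu-\beta/2})=o(S^\nu)$. So
$\int_0^\tau\Phi(Y_t)dt\le e^{U_-(S)}$ on $\mathcal A$ if $c$ is small. On
$\mathcal A^c$, and for recoveries, use $\Phi(y)\le\exp(C|y|^\mu)$ and
Lemma~\ref{lem:rec}(b). The steps from $\{D\le D_1\}$ have exponential tails
for the same reason. Thus $\e_y\int_0^\tau\Phi(Y_t)dt\le C\psi(y)$ for all
clean $y$, and (\ref{cycle}) gives (\ref{upper}).

\emph{Lower bound.} Fix a large integer $r_1$ and a regular state $y_1$ of
radius $r_1$. Let $r$ be large with $W(\log r)=0$, and put
$\rho=r^{1-\beta/3}$. Since $W$ is Lipschitz and $\mu-\beta/3\le\nu$, we have
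$U_+\le Cr^\nu$ on $[r-2\rho,r]$. Define the bounded function
\[
 f=\bigl(f_+(S\wedge r)-f_+(r_1)\bigr)^+
\]
on regular states, and $f=0$ on the other clean states.

Where $f=0$, clearly $\widehat Pf-f\ge0$. At a regular state with $S\ge r_1$,
the loss on $\mathcal A^c$ is at most $f_+(S)\p(\mathcal A^c)\le1$. If
$r_1\le S\le r-\rho$, then $S'\le r$ on $\mathcal A$, and
Lemma~\ref{lem:drift} gives $\widehat Pf-f\ge1$. If $S>r-\rho$, then
$S'\ge r-2\rho$ on $\mathcal A$, so $\widehat Pf-f\ge-e^{Cr^\nu}$. The
identity $\hat\pi(\widehat Pf-f)=0$ now yields
\[
 \hat\pi(y_1)\le e^{Cr^\nu}\,\hat\pi(y\text{ is regular},\ S>r/2).
\]
By (\ref{cycle}), $\pi(y)\ge c\hat\pi(y)$ for regular $y$, because a step
spends a mean time at least $c$ in its initial state. Hence
$\pi(S>r/2)\ge ce^{-Cr^\nu}$. The admissible values of $r$ contain a geometric
sequence, and (\ref{lower}) follows. The last assertion follows from
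(\ref{upper}), (\ref{lower}) and $S\le|y|$. \QED

\begin{Thm}\label{thm:slow}
For the chain of Theorem~\ref{thm:pi}, every initial state $y$ and all large
$n$,
\[
 \min\bigl\{\|P^n(y,\cdot)-\pi\|,\ \p_\pi(\tau_0>n)\bigr\}
 \ge\exp\bigl\{-C(\log n)^{1-1/(k-1)^2}\bigr\}.
\]
Consequently $n^s\|P^n(y,\cdot)-\pi\|\to\infty$ for every $s>0$, and
$\e_0\tau_0^l=\infty$ for every $l>1$.
\end{Thm}

\Proof Let $p$ be a period of $W$, choose $s_*$ with $W(s_*)>0$, and put
$r_j=\lfloor e^{s_*+jp}\rfloor$. By (\ref{upper}),
$\pi(S=r_j)\le\exp(-cr_j^\mu)$ for large $j$. Let $r$ be the least $r_j$ with
$cr_j^\mu\ge2\log n$. Then $r\asymp(\log n)^{1/\mu}$, and by (\ref{lower}),
\[
 \pi(S=r)\le n^{-2},\qquad\pi(S\ge r)\ge\exp\{-C(\log n)^{\nu/\mu}\}.
\]
A transition changes $S$ by at most one, and $P^j(y,\cdot)\le\pi/\pi(y)$ for
all $j$. So, once $r>S(y)$,
\[
 P^n(y,\{S\ge r\})\le\sum_{j=1}^nP^j(y,\{S=r\})\le\frac1{n\pi(y)} .
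\]
A path from $\{S\ge r\}$ to $0$ must also visit $\{S=r\}$, so
$\p_\pi(\tau_0>n)\ge\pi(S\ge r)-1/n$. Since $\nu/\mu=1-1/(k-1)^2<1$, the terms
of order $1/n$ are negligible compared with $\pi(S\ge r)$. The statement about
moments follows from (\ref{kac}). \QED

The slow convergence is also visible along a single simulated path.

\begin{Cor}
For the same chain, let $\bar\pi_n$ be the fraction of the times $1,\dots,n$
spent at $0$. Then $\limsup_nn^s|\bar\pi_n-\pi(0)|=\infty$ almost surely, for
every $s>0$.
\end{Cor}

\Proof Choose $l>1$ with $1-1/l<s$, and let $T_m$ be the time of the $m$th
visit to $0$. Then $T_m/m\to1/\pi(0)$. By Theorem~\ref{thm:slow} and the
Borel--Cantelli lemma, $T_{m+1}-T_m>m^{1/l}$ for infinitely many $m$. During
each such excursion $\bar\pi_n$ decreases by at least $cm^{1/l-1}$. \QED

\begin{Thm}\label{thm:iff}
Let $0<\alpha\le1$. The following statement is true if and only if $\alpha=1$:
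in every dimension, every positive recurrent chain that satisfies
Conditions~\ref{c:hom} and~\ref{c:irr}, and has
$\sum_y\pi(y)e^{c|y|^\alpha}<\infty$ for some $c>0$, is polynomially ergodic
of some degree $l>1$.
\end{Thm}

\Proof For $\alpha=1$, Lemma~\ref{lem:univ} gives
$\p_\pi(\tau_0>n)=O(n^{-s})$ for some $s>0$, and (\ref{kac}) applies. For
$\alpha<1$, choose $k>40$ with $1-2/k>\alpha$. By Theorem~\ref{thm:pi} the sum
is finite for every $c$. By Theorem~\ref{thm:slow} the chain is not
polynomially ergodic of any degree $l>1$. \QED

\begin{remark}
The examples have dimension at least $660$, and their parameters are balanced
so that $\min W=0$. We do not determine the least dimension in which this
behaviour occurs, or whether it occurs on an open set of parameters.
\end{remark}

\end{document}
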